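# On the End Cuts of Recursive Partitioning and the Exact Cost of Learning Pure Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A greedy regression tree sees no marginal signal in a pure interaction, and its first splits only shave thin slices off the covariate space. We ask how much of the interaction these end cuts eventually uncover, and how the answer depends on its order. For a checkerboard of any fixed order $d$, hidden among $p$ continuous covariates, we find the exact limiting risk of CART, with the same data used at every level. For $d=2$ and deep trees, the risk is $\exp\{-3\log^2(n)/(\pi^2p)\}+o(1)$. For general $d$, it is a tail probability of an explicit functional of $d$ Poisson processes. All orders therefore become learnable at the same scale. At small target risks, the sample size needed for order $d$ is the one for order two raised to a power below $\sqrt2$. Requiring balanced splits destroys this ability.

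## 1 Introduction

Decision trees are often recommended because they find interactions without being told where to look. Yet a tree chooses each split by examining one covariate at a time, and a pure interaction is invisible to such an examination. At the root, the tree is fitting noise.

Cattaneo, Klusowski and Tian (2022), henceforth CKT, quantified what a split on noise looks like. For any $0<a<b<1$, it removes between $n^a$ and $n^b$ observations with non-vanishing probability. They used the checkerboard to argue that the resulting small cells also occur when there is a strong signal, and that pruning cannot repair them.

We study the cell on the other side of the split. Removing a slice from a checkerboard leaves it slightly asymmetric, and a slice with many more than $\sqrt n$ observations leaves an asymmetry that exceeds the sampling error. The polynomial scale found by CKT thus contains the point at which an end cut starts to be useful. This suggests a question: *what fraction of a checkerboard does CART learn through its end cuts, and what does each additional order of interaction cost?* We answer it exactly.

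We observe a random sample from
$$
y_i=\mu(\mathbf x_i)+\varepsilon_i,\qquad \mathbf x_i\in[0,1]^p,\qquad i=1,\dots,n.
$$
CART (Breiman et al., 1984) divides a node with $N$ observations into $\{x_j\le t\}$ and $\{x_j>t\}$, where $t$ is an observed value in the node. It chooses $(j,t)$ to maximize the *score*
$$
g=\sqrt{N_LN_R/N}\;|\bar y_L-\bar y_R|,
$$
where $N_L,N_R$ and $\bar y_L,\bar y_R$ are the counts and means in the two children. The square of the score is the decrease in the residual sum of squares. Ties go to the smallest $j$, then to the smallest $t$.

Nodes with fewer than $m$ observations are not split, and each child must receive at least $\ell$ observations. The choice $\ell=1$ leaves the splitting rule unrestricted. For the resulting tree $T$, let $\hat\mu(T)(\mathbf x)$ be the mean response in the leaf containing $\mathbf x$. Let $\bar\mu(T)(\mathbf x)$ be the average of $\mu$ over that leaf, which is the best output the partition allows.

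## 2 Checkerboard Regression Model

**Assumption 1 (Checkerboard Model).** As $n\to\infty$, the following hold.

1. $\mathbf x_i\sim U([0,1]^p)$ and $\varepsilon_i\sim N(0,\sigma^2)$ are independent, with $\sigma>0$ fixed.
2. $\mu(\mathbf x)=\prod_{j=1}^d\operatorname{sgn}(x_j-1/2)$, with $d\ge2$ fixed.
3. $p\ge\log^{1+\kappa}(n)$ for some $\kappa>0$, and $\log^2(n)/p\to\beta\in[0,\infty]$.
4. $\log(p\ell)/\log(m)\to0$ and $\log(m)/\log(n)\to\alpha\in[0,1)$.

We call the first $d$ columns of the design *relevant* and the others *noise* columns. The case $\alpha=0$ describes deep trees. For example, when $p$ is a power of $\log n$, one can take $m=\lceil\exp\sqrt{\log n}\rceil$, with either $\ell=1$ or $\ell=\lceil p\log^2n\rceil$.

The model also covers a heterogeneous treatment effect. Assign $a_i\in\{-1,1\}$ by a fair coin and observe $y_i=a_i\mu(\mathbf x_i)/2+\varepsilon_i$. The conditional average treatment effect is $\mu$, and the inverse probability weighted outcome $2a_iy_i$ follows the same model with noise variance $4\sigma^2$. Our results therefore apply to the transformed outcome causal tree discussed by CKT.

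## 3 Learning Through End Cuts

Take $d$ independent unit-rate Poisson processes on $(0,\infty)^2$. Let $v_j(s)$ be the least second coordinate among the points of the $j$th process whose first coordinate is at most $s$. Define
$$
V_d=\inf_{0<s<1-\alpha}\ \frac{\sum_{j\le d}v_j(s)-\max_{j\le d}v_j(s)}{1-s}.
$$

**Theorem 3.1.** *Suppose Assumption 1 holds, and put $r=\mathbb P(V_d>3\beta/\pi^2)$. If $\mathbf X\sim U([0,1]^p)$ is independent of the data, then $\bar\mu(T)(\mathbf X)/\mu(\mathbf X)$ converges in distribution to a Bernoulli variable with mean $1-r$. In particular,*
$$
\lim_{n\to\infty}\mathbb E\int\big(\bar\mu(T)(\mathbf x)-\mu(\mathbf x)\big)^2\,d\mathbf x=\mathbb P\Big(V_d>\frac{3\beta}{\pi^2}\Big).
$$
*If also $\ell/(p\log n)\to\infty$, both conclusions hold for $\hat\mu(T)$.*

At a typical point, then, the tree either recovers the signal or outputs approximately zero. The limiting probabilities do not depend on $\sigma$. Pruning only coarsens the partition, so $r$ is also an asymptotic lower bound on the risk of every pruned subtree, with any leaf outputs, honest or not.

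**Theorem 3.2.** *The variable $V_d$ has a continuous distribution on $(0,\infty)$. Moreover,*
$$
\mathbb P(V_2>\zeta)=e^{-(1-\alpha^2)\zeta},\qquad 
\lim_{\zeta\to\infty}\frac{\log\mathbb P(V_d>\zeta)}{\zeta}=-\frac{d\,(1-\alpha^2)}{2(d-1)}.
$$

### 3.1 Sample Sizes

Under Assumption 1 and for every $d$, the limiting risk is zero exactly when $p=o(\log^2n)$, and it is one exactly when $p/\log^2n\to\infty$.

For $\alpha=0$, let $n_d(r)$ be a sample size at which the limiting risk equals $r\in(0,1)$. The two theorems give
$$
\log n_2(r)\sim\pi\sqrt{\frac{p\log(1/r)}{3}},\qquad 
\lim_{r\downarrow0}\lim_{p\to\infty}\frac{\log n_d(r)}{\log n_2(r)}=\sqrt{\frac{2(d-1)}{d}}<\sqrt2 .
$$

### 3.2 Origin of the Limit

The following account is heuristic. The log-odds $\xi$ of the relative position of a noise-driven split is spread almost uniformly over a long interval. A cut at relative position $t$ lowers the log-size of the node containing $\mathbf X$, on average, by the binary entropy of $t$. Integrating against $d\xi$ gives
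$$
\int_0^1\frac{-t\log t-(1-t)\log(1-t)}{t(1-t)}\,dt=\frac{\pi^2}{3}.\tag{1}
$$
So while the log-size falls by one, each column receives $3/(\pi^2p)$ cuts per unit of log-odds.

Suppose the node has $n^{1-s}$ observations and relevant column $j$ has lost a slice of width $n^{-w_j}$. The marginal signal in one relevant column is about the product of the widths lost by the others. It becomes visible when the $d-1$ smallest $w_j$ add up to less than $(1-s)/2$, and $d$ further levels then recover the checkerboard. Treating the cuts as Poisson points gives $V_d$.

The difficulty is that CART reuses its data, so successive splits are strongly dependent. CKT handle deep trees by drawing fresh responses at each level. We keep the original responses and measure time differently. Our clock is the probability that one more noise column would have won a split by now, within a unit window of log-odds. We prove that the log-size of the node is asymptotically linear in this clock, with the slope given by (1). The number of splits never has to be estimated.

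### 3.3 Past Work

End-cut preference goes back to Breiman et al. (1984). Ishwaran (2015) argued that it can help, because an uninformative end cut preserves the sample for later splits. The bounds of CKT were extended to causal trees by Cattaneo, Klusowski and Yu (2026), and to weak signals by Xu, Cai and Tan (2026). High-dimensional consistency theorems such as those of Chi et al. (2022) and Klusowski and Tian (2024) assume sufficient impurity decrease or additivity. The checkerboard has neither property.

The closest result is that of Tan, Klusowski and Balasubramanian (2024). For binary covariates, they show that greedy trees need $\exp(\Omega(p))$ observations to learn any function without the merged-staircase property, including every parity of order at least two. Binary covariates admit no end cuts, and Theorem 3.1 shows that their bound does not extend to continuous ones. Indeed, replacing each bit $b$ by $(b+U)/2$, with $U$ an independent uniform variable, turns parity into our model. When $\beta=\infty$, this uninformative jitter makes an inconsistent procedure consistent.

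Several ideas below are borrowed. Comparing a branch with one that is denied certain splits refines the coupling of Tan et al. The Ornstein–Uhlenbeck description of a single split is used by CKT. That a skewed design exposes parities is the basis of the method of Page and Ray (2003). Finally, $3\log^2(n)/\pi^2$ is the leading term of the mean leaf depth in the critical beta-splitting tree (Aldous and Pittel, 2023, Theorem 1.2). That tree has independent splits with the law suggested in Section 3.2, although we use no results about it.

## 4 Balanced Splits

A common remedy for small cells requires each child to receive a fixed fraction of its parent's observations (e.g., Wager and Athey, 2018). In our model this removes the mechanism by which the tree learns.

**Theorem 4.1.** *Suppose Assumption 1 holds, and require each child to contain at least a fixed fraction $\varrho\in(0,1/2)$ of the observations in its parent. Then, for every $\beta\in[0,\infty]$,*
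$$
\mathbb E\int(\bar\mu(T)-\mu)^2\,d\mathbf x\to1 .
$$

For $\log^{1+\kappa}n\le p=o(\log^2n)$, the balance requirement therefore moves the limiting error from zero to that of the constant predictor.

## 5 Conclusion

The end cuts that harm the uniform accuracy of CART also let it find pure interactions of every fixed order, at a rate that can be computed exactly. Our results assume Gaussian errors and $\log^{1+\kappa}n\le p\le n^{o(1)}$. They do not cover fixed $p$, or trees grown down to single observations. For $\ell=1$ they identify the approximation error, and only bound the full risk from below. We make no claim about the accuracy of the limits at moderate sample sizes.

## Appendix A: Proofs

### A.1 Preliminaries

We may assume $\kappa\le1$. Put
$$
L=\log n,\quad \Lambda=\max\{L,\sqrt p\},\quad \lambda=\log\Lambda,\quad \eta=\lambda^{-10},\quad \gamma=\kappa/3,\quad h=\sqrt{2(1+\gamma)\lambda}.
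$$
Then $\Lambda^{1+\kappa}\le p\le\Lambda^2$. A quantity is *negligible* if it is $O(\Lambda^{-C})$ for every $C$. In particular, $\ell m^{-c}$ is negligible for every $c>0$. An event has *overwhelming* probability if its complement has negligible probability. Fix $\epsilon\in(0,1/100)$ and $M>0$. Constants may depend on these and on the fixed parameters of the model.

Rescale the response so that $\mathbb E[y^2\mid\mathbf x]=1$. The amplitude of the signal becomes $c_0=(1+\sigma^2)^{-1/2}$. By Hoeffding's lemma, given any information about $\mathbf x$, the centered response is sub-Gaussian with variance proxy one.

Let $\Omega$ be the event that $\max_i|y_i|\le\Lambda$ and that, for every box $R$ and $r\in\{0,1,2\}$,
$$
\Big|\sum_{\mathbf x_i\in R}y_i^r-n\,\mathbb E[y^r;\mathbf x\in R]\Big|\le C\big(\sqrt{n|R|pL}+pL\big)\le\Lambda^4\big(\sqrt{n|R|}+1\big).\tag{2}
$$
Then $\mathbb P(\Omega^c)=O(e^{-\Lambda})$. To see this, apply Bernstein's inequality to the $e^{O(pL)}$ *grid boxes*, whose corners lie on a grid of mesh $n^{-3}$. Then bracket an arbitrary box between two grid boxes, treating the positive and negative parts of $y$ separately.

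The *population score* of a split replaces counts and means by their population values. It vanishes in noise columns. Let $\iota_j$ be the mean of $\operatorname{sgn}(x_j-1/2)$ over $R$. In a relevant column $j$, the population score equals
$$
c_0\sqrt{n|R|}\;\psi_j(t)\prod_{i\le d,\ i\ne j}|\iota_i|.\tag{3}
$$
Here $0\le\psi_j\le1$, and $\psi_j(t)^2\to\min(t,1-t)/\max(t,1-t)$ uniformly as the $j$th side tends to $[0,1]$. On $\Omega$, sample and population scores differ by at most $\Lambda^7$. This follows from (2) if both parts have expected count at least $\Lambda^{10}$, and otherwise both scores are $O(\Lambda^6)$.

If the $j$th side of $R$ is $(a,b]$, put $e_j=\max(a,1-b)$. Call $R$ *quiet* if $n|R|\ge m/2$ and, for all $j\le d$,
$$
e_j\le\Lambda^{-20},\qquad \prod_{i\le d,\ i\ne j}e_i\le(n|R|)^{-(1+\epsilon)/2}.\tag{4}
$$
In a quiet box $|\iota_j|\le2e_j$. Hence the conditional mean of $y$, given any one coordinate, is a negligible multiple of $(n|R|)^{-1/2}$. On $\Omega$, all scores in a quiet box are at most $2\Lambda^7$.

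### A.2 A Gaussian Field

Let $Z$ be the continuous centered Gaussian field on $\mathbb R^2$ with covariance
$$
\mathbb E\,Z(u,\xi)Z(u',\xi')=e^{-|u-u'|/2-|\xi-\xi'|/2}.
$$
On a square of side $O(\Lambda)$, Gaussian concentration and a union bound give the following with overwhelming probability. We have $|Z|\le\lambda$. Also, $Z$ oscillates by at most $\lambda^{-4}$ over distances $O(\eta)$, and by at most $\Lambda^{-2}$ over distances $O(\Lambda^{-10})$.

In either coordinate, $Z$ is an Ornstein–Uhlenbeck process. Suppose events $\mathcal E,\mathcal E'$ depend on $Z$ on opposite sides of a horizontal or vertical strip of width $s$, and put $\rho=e^{-s/2}$. The inequalities of Nelson and Gebelein (see Janson, 1997) give
$$
\mathbb P(\mathcal E\cap\mathcal E')\le\{\mathbb P(\mathcal E)\mathbb P(\mathcal E')\}^{1/(1+\rho)},\qquad |\mathbb P(\mathcal E\cap\mathcal E')-\mathbb P(\mathcal E)\mathbb P(\mathcal E')|\le\rho.\tag{5}
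$$

A *barrier* is a finite family of pairs $(u_k,H_k)$ with $u_k\in[0,\Lambda]$ and $H_k\ge h$. For an interval $J$, define
$$
q(J)=\mathbb P\big(|Z(u_k,\xi)|\ge H_k\text{ for some }k\text{ and some }\xi\in J\big),\qquad \nu=q([0,1]).
$$
By stationarity, $q(J)\le(|J|+1)\nu$. By Gaussian concentration, adding one pair increases $\nu$ by at most $\Lambda^{-1-\gamma+o(1)}$.

**Lemma A.1.** *The following hold uniformly over barriers with $\nu=O(1/\Lambda)$ and intervals with $|J|=O(\Lambda)$.*

*(i) Multiplying all $H_k$ by $1\pm\lambda^{-3}$ changes $q(J)$ into $(1+o(1))q(J)$ plus a negligible term.*

*(ii) If $|J|>0$ is fixed, then $q(J)=|J|\nu+o(1/\Lambda)$. In general, $q(J)=1-e^{-|J|\nu}+o(1)$.*

*Proof.* (i) Pairs with $H_k>2\lambda$ contribute negligibly, so we discard them. We use the density argument of Chernozhukov, Chetverikov and Kato (2015). Take finitely many of the variables $\pm Z(u_k,\xi)$, written $Z_i$, with heights $H_i$.

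The variable $Y=\max_i(Z_i-H_i)$ has density $\sum_i\varphi(H_i+s)\pi_i(s)$. Here $\varphi$ is the standard normal density, and $\pi_i(s)$ is the probability that $i$ attains the maximum, given $Z_i=H_i+s$. Regressing the other variables on $Z_i$ shows that $\pi_i$ is nondecreasing. Hence
$$
\mathbb P(Y>s)\ge\sum_i\pi_i(s)\,\mathbb P(Z_i>H_i+s).
$$
By Mills' ratio, the hazard rate of $Y$ on $[-1,1]$ is at most $2\lambda+2$. The heights move by at most $2\lambda^{-2}$, so the probability changes by a factor $e^{O(1/\lambda)}$. Now let the finite set become dense.

(ii) Write $Q(w)=q([0,w])$, and fix $w,s>0$. Pack $[0,\sqrt\Lambda]$ with intervals of length $w$ separated by $s$. By (5), the pair terms in Bonferroni's inequality contribute, per interval, at most
$$
O(Q(w)^{1+c})+O(\sqrt\Lambda\,Q(w)^{7/4})=o(Q(w)),
$$
for some $c>0$. Combine this with the union bound and let $s\downarrow0$. We obtain $Q(\sqrt\Lambda)=(1+o(1))\sqrt\Lambda\,Q(w)/w$. Comparison with $w=1$ proves the first claim.

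For the second, pack $J$ with intervals of length $\sqrt\Lambda$ separated by $\lambda^2$. The uncovered part contributes $O(\sqrt\Lambda\lambda^2\nu)=o(1)$. By (5), the probability of no crossing in these intervals factorizes up to a negligible error. ∎

**Lemma A.2.** *Let $A_0\supset A_1\supset\cdots$ be fixed subsets of $\{1,\dots,n\}$. Let $y_i$ be fixed numbers with $|y_i|\le\Lambda$ and with $|A_k|^{-1}\sum_{A_k}y_i^2-1$ uniformly negligible. Let $s_i$ be independent and uniform on $[0,1]$. There is a coupling under which, with overwhelming probability,*
$$
\bigg|\frac{\sum_{i\in A_k}y_i\{\mathbb 1(s_i\le s)-s\}}{\sqrt{|A_k|s(1-s)}}-Z\big(-\log|A_k|,\operatorname{logit}s\big)\bigg|\le\Lambda^{-1}
$$
*whenever $|A_k|s(1-s)\ge m^{1/6}$.*

*Proof.* Take a $\Lambda^{-10}$-net of the points $(-\log|A_k|,\operatorname{logit}s)$, of size $D=\Lambda^{O(1)}$. On the net, the process is a sum of independent centered vectors, each of negligible norm, with total variance $O(D)$. The sum $b$ of their third absolute moments is therefore negligible.

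Yurinskii's coupling (Pollard, 2002, Chapter 10) provides a Gaussian vector with the same covariance. It lies within $3\theta$ of the sum, except with probability $O(b'(1+|\log b'|))$, where $b'=bD\theta^{-3}$. Take $\theta=\Lambda^{-2}$. The covariance differs negligibly from that of $Z$, and hence so does its square root.

The difference between a point and its nearest net point has variance $O(\Lambda^{-10})$ and negligible summands. By Bernstein's inequality, it exceeds $\Lambda^{-2}$ with probability at most $2e^{-c\Lambda^6}$. Take a union bound over the distinct sets $A_k$ and over $s\in n^{-3}\mathbb Z$. The remaining values of $s$ are covered because, with overwhelming probability, no interval of this last grid contains more than $\Lambda$ of the $s_i$. ∎

### A.3 Redrawing Part of a Column

A *gap* is an open interval $W=(a,b)$ in a column $j$. If $j\le d$, we require $1/2\notin W$. Let $\mathcal G_W$ contain $\mathbf X$ and all the data, except the exact positions of those $x_{ij}$ that lie in $W$. Given $\mathcal G_W$, these positions are independent and uniform on $W$.

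Redrawing them preserves the law of the sample. By Markov's inequality, outside a negligible event, the redrawn sample lies in $\Omega$ with overwhelming conditional probability. Statements about redrawing are understood to exclude such events. For each value of $\mathbf X$, only $\Lambda^{O(1)}$ gaps will be used.

Fix nested quiet boxes $R_k$ whose $j$th sides $(a_k,b_k]$ contain $W$, and fix heights $H_k\ge h$. Put $u_k=-\log|R_k|$. Let $g_k(t)$ be the score of threshold $t$ in column $j$ of $R_k$.

An end of $W$ is *tame* at step $k$ if the split there has score at most $\lambda H_k$, or leaves fewer than $\ell+\Lambda^4$ observations on one side. For $t\in W$, call $(k,t)$ *clear* if both parts of the split have expected count at least $m^{1/5}$ and one of the following holds.

- (a) $j>d$, both ends are tame, $a-a_k\le\eta(t-a)$, and $b_k-b\le\eta(b-t)$.
- (b) $j\le d$, $b\le1/2$ and $t\le2\Lambda^{-20}b$. In addition, either $t\ge\Lambda^{20}a$, or $a$ is tame and $a-a_k\le\eta(t-a)$.

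The mirror image of (b) is also allowed.

**Lemma A.3.** *Redraw $W$, and put $\xi=\log\{(t-a)/(b-t)\}$. There is a coupling under which, with overwhelming probability, all clear pairs satisfy*
$$
\big|g_k(t)-|Z(u_k,\xi)|\big|\le\lambda^{-3}H_k .
$$
*The same holds if $\xi$ is changed by $O(\eta)$.*

The last sentence allows us to pass freely between real thresholds and observed ones.

*Proof.* Let $A_k$ index the observations of $R_k$ with $x_{ij}\in W$. Let $s$ and $s_i$ be the relative positions of $t$ and $x_{ij}$ in $W$. Put $\Sigma_k(t)=\sum_{\mathbf x_i\in R_k}(y_i-\bar y_{R_k})\mathbb 1(x_{ij}\le t)$. Then
$$
\Sigma_k(t)=(1-s)\Sigma_k(a)+s\Sigma_k(b)+\sum_{i\in A_k}(y_i-\bar y_{R_k})\{\mathbb 1(s_i\le s)-s\}.
$$
The score is $|\Sigma_k(t)|/\sqrt{N_LN_R/N}$. For a clear pair, (2) gives $N_LN_R/N=(1+O(\eta))|A_k|s(1-s)$.

After this normalization, an end that is required to be tame contributes $O(\sqrt\eta\,\lambda H_k)=O(\lambda^{-4}H_k)$. The other ends in (b) contribute $O(\Lambda^{-10}\Lambda^7)$. The term containing $\bar y_{R_k}$ is negligible by (2).

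Apply Lemma A.2 to what remains. For clear pairs, $-\log|A_k|$ equals $u_k$ plus a constant, up to $O(\eta)$. Stationarity and the oscillation bound for $Z$ finish the proof. ∎

### A.4 Thin Cuts Do Not Accumulate

The next lemma takes the place of a bound on the depth. Its first step counts the observations that lie in runs with large standardized sums, in the spirit of Lewko and Lewko (2015).

**Lemma A.4.** *There is a constant $B$ such that the following holds with overwhelming probability. Let $R_0\supset\dots\supset R_K$ be any quiet boxes, each cut with score at least $h$, where $R_{k+1}$ is one of the two parts of $R_k$. Let $J_k$ be the shorter of the two intervals into which the side is cut. Call the cut* thin *if the relative length of $J_k$ is below $\Lambda^{-B}$.*

*(i) The relative lengths of the thin cuts add up to at most $1/\Lambda$.*

*(ii) Suppose $D\le1/2$ and $n|R_K|D\ge m^{1/4}$. In a relevant column, the intervals $J_k\subset[0,D]$ shorter than $\Lambda^{-B}D$ have total length at most $D/\Lambda$. The same holds for $[1-D,1]$.*

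*Proof.* Divide the steps into $O(\Lambda^{17})$ epochs, in each of which $-\log|R_k|$ varies by at most $\Lambda^{-16}$. Fix an epoch and a column $j$. The intervals $J_k$ cut in this column, together with one remaining interval, partition the initial side. The cross-sections of the boxes in the other coordinates lie between grid boxes $\Gamma'\subset\Gamma$ with $|\Gamma\setminus\Gamma'|\le2\Lambda^{-16}|\Gamma|$.

*Step 1: one scale.* Let $I$ be a subinterval of the side with $n|\Gamma||I|\ge m^{1/5}$. Call $J_k$ *short* if $|J_k|\le\Lambda^{-10}|I|$. We claim that the short intervals cover at most a fraction $2\Lambda^{-\gamma/2}$ of $I$.

Order the observations in $[0,1]\times\Gamma$ by their $j$th coordinate, and put $K_0=\lceil2\Lambda^{-10}n|\Gamma||I|\rceil$. *Mark* an observation if either of the following holds:

- it is within $\Lambda^{14}$ places of an observation in $[0,1]\times(\Gamma\setminus\Gamma')$;
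- it lies in a run of $N\le K_0$ consecutive observations with $|\sum y_i|\ge(h-2)\sqrt N$.

We first show that, on $\Omega$, all observations in $J_k\times\Gamma$ are marked when $J_k$ is short. Their number $N$ is at most $K_0$. Let $N'$ of them lie in $R_k$. By (2), $\sqrt{N'}\,|\bar y_{R_k}|=O(1/\Lambda)$. Since the score is at least $h$, these $N'$ responses have absolute sum at least $(h-1)\sqrt{N'}$.

If $N\le\Lambda^{14}$, then either $N=N'$ or the first rule applies. If $N>\Lambda^{14}$, the other $N-N'$ observations lie in at most $2p$ boxes of total expected count $O(\Lambda^{-16}N)$. By (2) and quietness, their sum is $o(\sqrt N)$ and their number is $o(N/h)$. The second rule then applies.

Next condition on which observations lie in $[0,1]\times\Gamma$, and on their $j$th coordinates. The observations remain independent. By quietness, we need only consider those $(j,\Gamma,K_0)$ for which the conditional means of the responses are at most $K_0^{-1/2}$ in absolute value. The first rule marks a given observation with probability $O(\Lambda^{-2})$.

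For the second rule, fix a small $\theta>0$. Group the runs through the given observation by length, in ranges $[N_0,(1+\theta)N_0)$. There are $O(L)$ groups. The runs of one group lie in $O(1)$ windows of length at most $(1+3\theta)N_0$. In each window, apply Doob's inequality to the exponentials of the independent partial sums to the left and to the right of the observation. The marking probability is at most
$$
O(\Lambda^{-2})+O(L)\exp\Big\{-\frac{(h-3)^2}{2(1+3\theta)}\Big\}\le\tfrac12\Lambda^{-\gamma/2},
$$
if $\theta$ is small enough.

The marks are $2K_0$-dependent. Consider a range of at least $\Lambda^{10}K_0/4$ consecutive observations. Hoeffding's inequality, applied to residue classes, shows that the marked fraction exceeds $\Lambda^{-\gamma/2}$ with probability at most $e^{-\Lambda^5}$. This allows a union bound over the $e^{O(\Lambda^3)}$ choices of $j,\Gamma,\Gamma',K_0$ and the range.

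The part of $I$ not covered by short intervals consists of at most $\Lambda^{10}+3$ pieces of the partition. So (2) converts the bound on counts into a bound on lengths, with negligible relative error. This proves the claim.

*Step 2: iteration.* Divide $I$ into $\lceil\Lambda^{11}\rceil$ equal subintervals. Discard those contained in a single piece of the partition that is not a short $J_k$. A survivor either contains an endpoint of such a piece or is covered by short intervals. Hence at most a fraction $3\Lambda^{-\gamma/2}$ survive.

Repeat inside the survivors, for $r$ rounds in all, where $r$ is a constant with $(3\Lambda^{-\gamma/2})^r\le\Lambda^{-21}$. No part of an interval $J_k$ shorter than $\Lambda^{-12r}|I|$ is ever discarded.

For (i), start with the whole side. For (ii), start with an interval of length $D$ in the side that covers its intersection with $[0,D]$. In both cases the count condition of Step 1 holds in every round. Take $B=12r$ and sum over epochs and columns. ∎

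### A.5 Paths and Repeated Cuts

A *path* follows $\mathbf X$ from $R_0=[0,1]^p$, possibly with some thresholds forbidden. At step $k$, let $G_k$ be the best permitted score in $R_k$, ignoring the stopping size $m$. Put
$$
u_k=-\log|R_k|,\qquad H_k=\max(G_k,h).
$$
Let $q_k$ and $\nu_k$ belong to the barrier $(u_i,H_i)_{i\le k}$. We call $\nu_k$ the *clock*.

If $G_k<h$, the path *stalls* and $R_{k+1}=R_k$. Otherwise the best cut is made, and $R_{k+1}$ is the part containing $\mathbf X$. The path *slips* if this is the shorter part and the cut is either thin or in a relevant column.

The last step $\tau$ is the first at which the path stalls, slips, has $\nu_k\ge M/\Lambda$, or produces a box $R_{k+1}$ that is not quiet. Thus $\nu_\tau\le(M+o(1))/\Lambda$.

Forbidding more thresholds does not change a path until it would have selected one of them. At that step, the new height $H_k$ is at most the score of the split that would have been selected.

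Suppose a gap $W$ is the only forbidden set in its column. Then the path is $\mathcal G_W$-measurable. Both ends of $W$ are tame, because the splits there differ from splits at unforbidden thresholds by at most one observation. Lemmas A.1 and A.3 give, up to a negligible term,
$$
\mathbb P\big(g_k(t)\ge H_k\text{ for some clear }(k,t)\text{ with }k\le\tau,\ \xi\in J\ \big|\ \mathcal G_W\big)\le(1+o(1))\,q_\tau(J).\tag{6}
$$

The *free path* forbids nothing. We now define the *base path*. Put $z_k=\log(n|R_k|)/L$ and $\theta_i=(1-\epsilon)^i$. Let $i^*=O(\lambda)$ be the first index with $\theta_i\le\min\{\epsilon,\log(m/2)/L\}$. Put
$$
D_i=n^{-2\theta_i/3}\quad(0\le i\le i^*),\qquad D_{i^*+1}=\Lambda^{-40},
$$
and reset $\theta_{i^*+1}=0$. The ratios $D_i/D_{i+1}$ are negligible. Index $i$ is *active* at step $k$ if $z_k\ge\theta_i$. In that case $n|R_k|D_i\ge(m/2)^{1/3}$.

In the relevant columns, the base path forbids a threshold if its distance from $\{0,1\}$ exceeds $\Lambda^{-20}$, or lies in the *buffer* $[\Lambda^{-20}D_i,\Lambda^{20}D_i]$ of an active index. It forbids nothing in the noise columns. For a gap $W$ in a noise column, let $\Pi^W$ be the base path with $W$ also forbidden.

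Given the data and the path up to step $k$, the point $\mathbf X$ is uniform in $R_k$. By Lemma A.4(i), the base path slips with probability $O(1/\Lambda)$. Call $u_{k+1}-u_k$ the *loss* of a cut. On the event of that lemma and without a slip, thin cuts and cuts in relevant columns have total loss $O(1/\Lambda)$.

Fix a noise column $j$ and put $\delta=\eta^4/2$. Call a cut in this column *regular* if it is not thin and the side being cut has length at least $\Lambda^{-3B}$. Let $Y_j^{(1)}$ be the total loss of the regular cuts. Let $Y_j^{(r+1)}$ be their loss strictly after the step at which the running value of $Y_j^{(r)}$ reaches $\delta/2$, and zero if there is no such step. All these variables are $O(\lambda)$.

**Lemma A.5.** *For the base path, $\mathbb E[Y_j^{(1)}\mid\mathbf X]=O(\lambda^3\eta^{-2}/\Lambda)$, and $\mathbb E[Y_j^{(r)}\mid\mathbf X]\le\Lambda^{-r+o(1)}$ for each fixed $r$.*

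*Proof.* Condition on $\mathbf X$. We prove the bounds for every path $\Pi^{W_0}$, where $W_0$ is a fixed and possibly empty gap in column $j$, counting only cuts of sides that contain $W_0$.

Consider a regular cut at $t$ of the side $(a_k,b_k]$, say with the shorter part on the left. Let $\rho$ and $v$ be the lengths of the side and of the shorter part, rounded up to powers of two. Round $a_k$ up to a multiple of $\eta v/8$, and round $b_k$ down to a multiple of $\eta\rho/16$. Let $W$ be the smallest open interval containing $W_0$ and the open interval with these rounded ends.

No earlier cut fell in $W$, so $\Pi^W$ reaches the same box $R_k$. For that path, $(k,t)$ is clear, $g_k(t)\ge H_k$, and $|\xi-\log(v/\rho)|\le3$. By (6), this has probability $O(1/\Lambda)$ given $\mathcal G_W$. Each choice of $\rho$, $v$ and rounded ends occurs at most once, since the cut falls in $W$.

There are $O(\lambda^2)$ pairs $(\rho,v)$. If $X_j$ is in the longer part, the loss is $O(v/\rho)$ and there are $O(\eta^{-2}\rho/v)$ choices of rounded ends. If $X_j$ is in the shorter part, the loss is $O(\lambda)$ and there are $O(\eta^{-2})$ choices. Summing proves the first bound.

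If the cut is counted in $Y_j^{(r+1)}$, then $Y_j^{(r)}\ge\delta/2$ for the path $\Pi^W$. This event belongs to $\mathcal G_W$. By induction and Markov's inequality, it has probability at most $\Lambda^{-r+o(1)}$. Inserting this factor in the same sum proves the second bound. ∎

Since $p\le\Lambda^2$, with probability tending to one $Y_j^{(3)}<\delta/2$ for every noise column. Then $Y_j^{(1)}\le2B\lambda+2\delta$. In the absence of a slip, no side therefore becomes shorter than $\Lambda^{-3B}$. Writing $Y=\sum_{j>d}Y_j^{(1)}$, we conclude that
$$
u_{\tau+1}=Y+O(1/\Lambda)\quad\text{with probability tending to one.}\tag{7}
$$

### A.6 The Clock

We will expose the base path by a *descending search*. Hide the positions in a family of disjoint gaps, and reveal everything else. At each step the observations in the current box are known, and so is the finite list of scores of all their bipartitions.

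Go through the values in this list in decreasing order, down to $h$. For each value, go through the visible splits and the hidden gaps in tie-breaking order. Ask each hidden gap whether it contains a permitted threshold with that score. Stop at the first permitted split found. A gap that answers yes is cut, and we call it *opened* and reveal it.

Given the history, the hidden gaps are independent, each conditioned only on its own negative answers. For a gap, let $F$ be the probability that a redrawn copy would answer yes to at least one of the questions put to it so far. The next answer is yes with conditional probability $\Delta F/(1-F)$, where $\Delta F$ is the increase in $F$ due to that question.

**Lemma A.6.** *The base path stalls or slips with probability $o(1)$, and*
$$
\max_{k\le\tau}\Big\{\Big|u_k-\frac{\pi^2}{3}p\,\nu_k\Big|+(u_{k+1}-u_k)\Big\}=o_P(p/\Lambda).
$$

*Proof.* Put $W=(\delta,1-\delta)$ and $W'=(\eta^3,1-\eta^3)$. Hide $W$ in each noise column with $X_j\in W'$. Until such a column is opened, its side contains $W$, and all thresholds in the closure of $W'$ are clear. We may take $\xi=\operatorname{logit}t$.

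Opening brings the total loss in the column to at least $\delta$. Barring a slip or the failure of Lemma A.4, the running value of $Y_j^{(1)}$ is then at least $\delta/2$. So a given column is opened with probability at most $\Lambda^{-1+o(1)}$, and its later regular cuts are counted in $Y_j^{(2)}$.

Let $f(\xi,x)$ equal $-\log t$ if $x\le t$, and $-\log(1-t)$ otherwise. By (1),
$$
\mathbb E\int f(\xi,X_j)\,d\xi=\pi^2/3 .
$$

*Step 1: upper bound in expectation.* Three contributions to $\mathbb EY_j^{(1)}$ are $o(1/\Lambda)$.

- The event $X_j\notin W'$ contributes $O(\eta^3\cdot\lambda^3\eta^{-2}/\Lambda)$, by Lemma A.5.
- Cuts after the opening contribute at most $\Lambda^{-2+o(1)}$.
- When $X_j\in W'$, cuts outside $W'$, up to and including the opening, contribute $O(\lambda\eta/\Lambda)$. Indeed, in the proof of Lemma A.5 they have $\rho=1$, loss $O(v)$, and $O(\eta^3\cdot\eta^{-2}/v)$ choices of rounded ends.

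There remains an opening cut in $W'$, whose loss is at most $f(\xi,X_j)+2\eta$. Partition the $\xi$-axis with a fixed small mesh, and let $\Psi(x)$ be the upper Riemann sum of $f(\cdot,x)$. Note that $\Psi(x)\le C(1+\operatorname{logit}^2x)$.

Apply (6) and Lemma A.1(ii) to $\Pi^W$. The log-odds range of $W'$ has length $O(\log\lambda)$, so the expected loss is at most $\mathbb E[\nu^W\Psi(X_j)]+o(1/\Lambda)$, where $\nu^W$ is the final clock of $\Pi^W$. With probability $1-o(1)$ we have $\nu^W=\nu_\tau$, and both are always $O(1/\Lambda)$. Also, $p^{-1}\sum_j\Psi(X_j)$ converges in $L^1$ to its mean. Summing over $j$ and refining the mesh gives
$$
\mathbb E\Big[Y-\frac{\pi^2}{3}p\,\nu_\tau\Big]\le o(p/\Lambda).\tag{8}
$$

*Step 2: a martingale.* Let $\phi_j$ be nonnegative functions of $\xi$, determined by $\mathbf X$, with a common bound and a common compact support. For a redrawn copy of gap $j$, evaluate $\phi_j$ at the threshold of its first yes, with value zero if there is none. Let $\Phi_j$ be the expectation of this quantity, for the questions asked so far. By Lemmas A.1 and A.3, $\Phi_j=O(1/\Lambda)$ outside a negligible event.

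Let $\xi_j$ be the location of the actual opening, and let $F_j^-$ be the value of $F_j$ just before it. Then
$$
\sum_{j\text{ opened}}(1-F_j^-)\,\phi_j(\xi_j)-\sum_j\Phi_j\tag{9}
$$
is a martingale indexed by the questions. Its predictable variation is at most $C\sum_j\Phi_j$. By Doob's inequality, its largest absolute value is $O_P(\sqrt{p/\Lambda})$.

The compensator of the opening of $j$ is at least $F_j$, so the final value satisfies $\mathbb EF_j\le\Lambda^{-1+o(1)}$. Call a hidden column *ordinary* if it is never opened and ends with $F_j\le\Lambda^{-1/2}$. All but $o_P(p)$ columns are ordinary.

Redraw an ordinary column, keeping the path fixed, and fix a bounded interval $J$. We claim that
$$
\mathbb P\big(\text{a yes with }\xi\in J\text{ and a yes with }t\in W\setminus W'\big)=O(\Lambda^{-3/2}).\tag{10}
$$
The second event has probability at most $F_j$, and it is determined by $\mathcal G_{W'}$ for the redrawn sample. Lemma A.3 for $W$ and the bound $|Z|\le\lambda$ show that the ends of $W'$ are tame with overwhelming probability. Lemma A.3 for $W'$ then bounds the conditional probability of the first event by $O(1/\Lambda)$. This proves (10).

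*Step 3: lower bound.* Let $J_0$ be a closed interval in the interior of $J$. The redrawn column has a yes in $J_0$ with probability $|J_0|\nu_\tau+o(1/\Lambda)$. By Lemma A.3 and (5), the probability that it also has a yes with $t\in W'$ and $\xi\notin J$ is $o(1/\Lambda)$. Use (10), and let $J_0$ increase to $J$. Its *first* yes then lies in $J$ with probability at least $|J|\nu_\tau-o(1/\Lambda)$.

Take a fine finite partition of a large interval, and a small $\theta>0$. On each piece $J$, put $\phi_j=(\inf_Jf(\cdot,X_j)-\theta)^+$. For large $n$, $Y$ is at least the first sum in (9). Each ordinary column ends with $\Phi_j\ge\nu_\tau\int\phi_j-o(1/\Lambda)$. The law of large numbers for the $X_j$, followed by refinement of these choices, gives
$$
Y\ge\frac{\pi^2}{3}p\,\nu_\tau-o_P(p/\Lambda).
$$
The negative part of $Y-\pi^2p\nu_\tau/3$ is always $O(p/\Lambda)$, so its expectation is $o(p/\Lambda)$. By (8), the same holds for the positive part. With (7), we obtain
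$$
u_{\tau+1}=\frac{\pi^2}{3}p\,\nu_\tau+o_P(p/\Lambda).
$$
A smaller value of $M$ gives an initial segment of the same path. Apply the last display on a fine finite grid of such values. Both $u_k$ and $\nu_k$ are nondecreasing, and the jumps of $\nu_k$ are $o(1/\Lambda)$. This proves the uniform statement.

*Step 4: no stall.* Suppose the path stalls, so that $H_\tau=h$. Redraw an ordinary column. The event $|Z(u_\tau,0)|\ge h+1$ has probability $\Lambda^{-1-\gamma+o(1)}$, and it forces a yes near $\xi=0$, up to a negligible event.

By (5) and (10), the probability that there is also a yes with $|\xi|>10$, or a yes at a step with $u_k<u_\tau-10$, is $O(\Lambda^{-3/2})$. This is of smaller order, because $\gamma\le1/3$.

Take $\phi_j=\mathbb 1_{[-10,10]}$ in (9). Over the steps with $u_k\ge u_\tau-10$, the sum $\sum_j\Phi_j$ increases by at least $p\Lambda^{-1-\gamma-o(1)}$. This tends to infinity faster than $\sqrt{p/\Lambda}$, because $p/\Lambda\ge\Lambda^{3\gamma}$. Hence, outside an event of probability $o(1)$, these steps contain a diverging number of openings with $|\xi|\le10$. Each has loss bounded away from zero, while their total loss is at most $10$. This is a contradiction, so a stall has probability $o(1)$. Slips were bounded in Section A.5. ∎

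### A.7 The Relevant Columns

**Lemma A.7.** *The free path and the base path coincide with probability tending to one.*

*Proof.* Stalls of the base path have probability $o(1)$. It therefore suffices to consider the first cut of the free path that the base path forbids.

*Cuts in a buffer.* Suppose this cut is at $t\in(D/2,D]$, where $D$ is a power of two. The other end of the column is symmetric. There are $O(\lambda^2)$ possible values of $D$. Since the buffer is active, $n|R_k|D\ge m^{1/4}$ up to this step.

The intervals cut from this end partition $[0,t]$. By Lemma A.4(ii), those of length at least $\Lambda^{-B}D$ have total length at least $D/4$.

Consider one such interval, with length in $(v/2,v]$ for a power of two $v$. Round its left end up to a multiple $a$ of $\eta v/8$, and compare with the path that forbids only $(a,1/2)$ in this column. For that path the cut is clear in sense (b), and its $\xi$ lies in an interval of bounded length determined by $v$. By (6), each pair $(v,a)$ occurs with probability $O(1/\Lambda)$, and it occurs at most once.

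There are $O(\lambda)$ values of $v$, and $O(D/(\eta v))$ values of $a$ for each. The expected total length of such intervals is therefore $O(\lambda D/(\eta\Lambda))$. By Markov's inequality, the first forbidden cut lies in a buffer with probability $O(\lambda^3/(\eta\Lambda))=o(1)$.

*Central cuts.* Suppose instead that $t\in(\Lambda^{-20},1-\Lambda^{-20})$. Let $Q$ be the box whose relevant sides are $(\Lambda^{-40},1-\Lambda^{-40})$ and whose other sides are $[0,1]$. Hide all $d$ relevant coordinates of every observation in $Q$. The remaining information, which includes the responses, determines the base path.

Given that information, the hidden vectors are independent, and each of their coordinates is uniform. Indeed, the conditional density is constant on orthants about the center, and it is invariant under reflecting two coordinates at once.

Apply Lemma A.2 to one relevant column and the observations in $R_k\cap Q$. The set $R_k\setminus Q$ is a union of at most $2d$ boxes of relative volume $O(\Lambda^{-40})$. The signal integrates to zero over $R_k\cap Q\cap\{x_j\le t\}$. So by (2) and quietness, omitting the observations outside $Q$ changes $\Sigma_k(t)$ by $O(\Lambda^{-16}\sqrt{n|R_k|})$, and changes the score by $O(\Lambda^{-6})$.

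The central thresholds span a log-odds interval of length $O(\lambda)$. By Lemma A.1, one of them reaches the barrier with probability $O(\lambda/\Lambda)=o(1)$. ∎

Say that the base path ends in *detection* if it does not slip, $n|R_{\tau+1}|\ge m/2$, and $R_{\tau+1}$ violates the product condition in (4). Put $w_j=-\log(e_j)/L$. The product condition fails exactly when the $d-1$ smallest $w_j$ add up to less than $(1+\epsilon)z_{\tau+1}/2$. Call a detection *strong* if, with $N=n|R_{\tau+1}|$,
$$
N\ge n^{\alpha+\epsilon},\qquad \sqrt N\,\max_{j\le d}\prod_{i\le d,\ i\ne j}|\iota_i|\ge2^{-d}N^{\epsilon/2}.\tag{11}
$$

**Lemma A.8.** *On $\Omega$, after a strong detection, the next $d$ levels of CART divide $R_{\tau+1}$ into boxes on each of which $\mu$ has variance $o(1)$.*

*Proof.* Suppose that fewer than $d$ further splits have been made along a branch, in distinct relevant columns and each at $1/2+o(1)$. These columns have $|\iota_i|\to1$. The other relevant columns are unchanged and have $|\iota_i|\to0$.

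Let $j$ be the unchanged column with the least $|\iota_j|$. By (3) and (11), its population score at $1/2$ is at least a constant times $N^{\epsilon/2}$, which is much larger than $\Lambda^7$. No unchanged column does better by more than a factor $1+o(1)$. Every population score in a column already split is smaller by a factor $O(|\iota_j|)=o(1)$.

The sample maximizer therefore lies in an unchanged relevant column and has $\psi(t)\to1$, so that $t\to1/2$. All nodes involved have a number of observations of order $N$, so neither $m$ nor $\ell$ interferes. Induction completes the proof. ∎

### A.8 Proofs of the Theorems

*Proof of Theorem 3.1.* Put $\zeta=3\beta/\pi^2$ and $c_k=L\nu_k$.

*Step 1: coupling with Poisson points.* At each of the $2d$ ends of the relevant columns, let *block* $i$ be the gap at distances $(D_i,D_{i+1})$ from that end, for $0\le i\le i^*$. Run the descending search with these gaps hidden, and reveal a block when its index stops being active.

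As long as a block is hidden and contained in the side, its permitted thresholds are clear in sense (b). They span a log-odds interval of length $\Delta_iL-O(\lambda)$, where $\Delta_i=\frac23(\theta_i-\theta_{i+1})$. By Lemmas A.1 and A.3, after step $k$,
$$
F=1-e^{-\Delta_ic_k}+o(1),\qquad F\le 2M(\Delta_iL+1)/\Lambda.\tag{12}
$$

Give each end an independent unit-rate Poisson process of points $(c,w)\in(0,\infty)^2$. For block $i$, let $\chi$ be the least $c$ among the points in the strip $\frac23\theta_{i+1}<w\le\frac23\theta_i$. The variables $1-e^{-\Delta_i\chi}$ are independent and uniform.

Let the block answer yes at the first question that brings its $F$ to at least $1-e^{-\Delta_i\chi}$. Draw its contents from their conditional law when it is revealed, or at the end. This gives each answer the correct conditional probability $\Delta F/(1-F)$, so the sample and the path have the correct law.

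By (12), a block with fixed index is opened at clock $c_k=\chi+o_P(1)$, unless the path has ended, the block has been cut away, or its index is no longer active. The probability that some block with $\theta_i\le\epsilon$ is opened is at most $C\epsilon+o(1)$, where $C$ depends only on $d$ and $M$.

A relevant cut outside the active blocks lies at distance $n^{-w}$ from the end, with $w\ge0.6z_k$. As $z_k$ is decreasing, such a cut can never contribute to a detection.

*Step 2: detection.* Suppose first that $\beta>0$. Then $\Lambda\asymp L$, and Lemma A.6 gives, uniformly in $k\le\tau$,
$$
z_k=z(c_k)+o_P(1),\qquad z_{k+1}=z_k+o_P(1),\qquad\text{where } z(c)=1-c/\zeta .
$$
If $\beta<\infty$, choose $M$ so large that $\lim ML/\Lambda>\zeta$, and put $c^*=\zeta(1-\alpha)$. With probability tending to one, the path ends either in detection or with $n|R_{\tau+1}|<m/2$, and the latter happens at clock $c^*+o_P(1)$. If $\beta=\infty$, then $z(c)\equiv1$, and we put $c^*=M$. Without detection, the path again runs until clock $c^*+o_P(1)$.

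Let $w_j^*(c)$ be the least $w$ among the Poisson points at the two ends of column $j$, up to time $c$. Let $S(c)$ be the sum of the $d-1$ smallest $w_j^*(c)$, and put
$$
\Theta=\inf_{c<c^*}\,2S(c)/z(c).
$$
The ratio is nondecreasing between the times of the points.

Only finitely many points have $c\le c^*$ and $w\le2/3$. Almost surely, their times are distinct and less than $c^*$, their heights are distinct, and $2S(c)\ne z(c)$ at each of their times. Hence, with probability tending to one as $\epsilon\downarrow0$, these points lie in different strips, have $w>2\epsilon$, and satisfy
$$
z(c)>\alpha+2\epsilon,\qquad |2S(c)/z(c)-1|>10\epsilon
$$
at their times. We work on this event.

By Step 1, the openings follow these points in order, and each opening or later cut in the same block has the exponent of its point up to a factor $1\pm2\epsilon$. A point can fail to produce an opening in two ways while the path is running. Either an earlier point at the same end has smaller $w$, or its block is inactive, in which case $w\ge0.6z$. So $\min(w_j,0.6z)$ follows $\min(w_j^*,0.6z)$ up to a factor $1\pm2\epsilon$, with time shifts of size $o_P(1)$.

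If $\Theta>1$, there is therefore no detection. If $\Theta<1$, detection occurs at the first point with $2S(c)<z(c)$. At that step, $z_{\tau+1}>\alpha+\epsilon$, and the $d-1$ smallest $w_j$ add up to less than $(1-\epsilon)z_{\tau+1}/2$.

In each of these $d-1$ columns, the larger displacement lies in an active block and outside the buffers. The opposite end has not reached the corresponding block. The two displacements thus differ by a factor of at least $\Lambda^{20}$, and $|\iota_j|\ge e_j/2$. Hence the detection is strong.

For $\beta<\infty$, substitute $s=c/\zeta$ and $v=2\zeta w$. The points of each column become a unit-rate process, and $\Theta=V_d/\zeta$. For $\beta=\infty$, we have $\Theta=2S(M)$ almost surely, which tends to zero as $M\to\infty$.

If $\beta=0$, then $L=o(\Lambda)$. By (12), with probability tending to one no block is opened, so there is no detection. Since $u_\tau\le L=o(p/\Lambda)$, Lemma A.6 shows that the clock does not reach $M/\Lambda$. The path therefore ends with $n|R_{\tau+1}|<m/2$.

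In all cases, up to errors that can be made arbitrarily small, the base path ends with $n|R_{\tau+1}|<m/2$ and no slip with probability $r$, and ends in strong detection with probability $1-r$.

*Step 3: the output.* By Lemma A.7, these statements transfer to the free path. In the first case, (2) shows that $R_{\tau+1}$ has fewer than $m$ observations. The leaf containing $\mathbf X$ is then one of $R_0,\dots,R_{\tau+1}$. Its relevant sides tend to $[0,1]$, so $\bar\mu(T)(\mathbf X)\to0$.

In the second case, $R_{\tau+1}$ is a node of $T$ and Lemma A.8 applies. Given the data and this node, $\mathbf X$ is uniform in it. Further refinement cannot increase the $L^2$ projection error. So $\bar\mu(T)(\mathbf X)-\mu(\mathbf X)\to0$ in probability on this event.

This proves the Bernoulli limit, and bounded convergence gives the limiting risk. Finally, if $\ell/(pL)\to\infty$, the first inequality in (2) gives $\|\hat\mu(T)-\bar\mu(T)\|_\infty=O(\sqrt{pL/\ell})$ on $\Omega$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $O(Le^{-\Lambda/2})$ to the risk. ∎

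*Proof of Theorem 3.2.* Almost surely $0<\min_jv_j(1)\le V_d<\infty$. The ratio defining $V_d$ tends to infinity as $s\downarrow0$. It has finitely many jumps away from zero and increases between them. The infimum is thus attained at the time $s$ of a Poisson point, and it equals a sum of $d-1$ heights divided by $1-s$. By the Mecke formula, the expected number of tuples of points giving any prescribed value is zero. So the law is continuous.

Consider the event that none of the $d$ processes has a point with $s<1-\alpha$ and $v\le\zeta(1-s)/(d-1)$. It has probability
$$
\exp\Big\{-\frac{d\,(1-\alpha^2)}{2(d-1)}\,\zeta\Big\}.
$$
It implies $V_d>\zeta$, and for $d=2$ it is equivalent to $V_2>\zeta$.

Conversely, $V_d>\zeta$ implies
$$
\sum_{j\le d}\min\{v_j(s),\zeta\}\ge\frac{d}{d-1}\,\zeta(1-s),\qquad 0<s<1-\alpha,
$$
because the $d-1$ smallest terms add up to at least $\zeta(1-s)$. Divide $(0,1-\alpha)$ into $K$ equal intervals. At their right endpoints, round each term down to a multiple of $\zeta/K$. The number of possible outcomes does not depend on $\zeta$. Each outcome forces fixed regions, of total area at least
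$$
\zeta\Big\{\frac{d\,(1-\alpha^2)}{2(d-1)}-O(1/K)\Big\},
$$
to contain no points. Take a union bound, let $\zeta\to\infty$, and then let $K\to\infty$. ∎

*Proof of Theorem 4.1.* We use the coupling argument of Tan, Klusowski and Balasubramanian (2024). Every branch now has $O(L)$ splits. For $j\le d$, let $\Pi_j$ be the branch containing $\mathbf X$ when only column $j$ and the noise columns may be used. If the first relevant column used on the actual branch is $j$, then $\Pi_j$ uses $j$.

Column $j$ is independent of the responses and the noise columns jointly. The $p-d+1$ columns available to $\Pi_j$ are therefore exchangeable, apart from tie-breaking. Distinct bipartitions have distinct scores almost surely. On $\Omega$, balanced splits in two different columns of a node with at least $m$ observations give distinct bipartitions, since by (2) all four intersections of their parts contain observations. Ties thus have probability $o(1)$.

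It follows that $\Pi_j$ uses $j$ with probability $O(L/p)+o(1)=o(1)$. With probability tending to one, the actual branch uses no relevant column, and then $\bar\mu(T)(\mathbf X)=0$. ∎

## References

Aldous, D. and Pittel, B. (2023). The critical beta-splitting random tree: Heights and related results. arXiv:2302.05066.

Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.

Cattaneo, M. D., Klusowski, J. M. and Tian, P. M. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

Cattaneo, M. D., Klusowski, J. M. and Yu, R. (2026). Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields* 162.

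Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics* 50.

Ishwaran, H. (2015). The effect of splitting on random forests. *Machine Learning* 99.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association* 119.

Lewko, A. and Lewko, M. (2015). An exact asymptotic for the square variation of partial sum processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 51.

Page, D. and Ray, S. (2003). Skewing: An efficient alternative to lookahead for decision tree induction. *Proceedings of IJCAI*.

Pollard, D. (2002). *A User's Guide to Measure Theoretic Probability*. Cambridge University Press.

Tan, Y. S., Klusowski, J. M. and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

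Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association* 113.

Xu, Z., Cai, Y. and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.
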